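# One Integral Shows That Noisy Labels Need Bigger PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-Informed Neural Networks (PINNs) are often trained on noisy measurements of the solution of a partial differential equation (PDE). For the Hamilton–Jacobi–Bellman (HJB) PDE, Andre-Sloan, Mukherjee and Colbrook gave a lower bound on the number of parameters needed to push the empirical PINN risk below the noise variance $\sigma^2$. We prove their theorem, with its numerical constants, by estimating one integral over the weights from above and from below. The proof builds no cover, takes no union bound, quotes no concentration inequality and estimates no PDE residual. It also removes a logarithmic term from the bound and applies to any PDE. The threshold it gives is $\lambda_s\sigma^2$, where $\lambda_s$ is the weight of the supervised loss. An example shows that, for $\lambda_s<1$, the original threshold $\sigma^2$ can be kept only for margins that shrink with the sample size.

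## 1 Introduction

A PINN approximates the solution of a PDE by a neural network that is penalised for violating the equation and for disagreeing with the available data (Raissi et al., 2019). When the data are measurements, they carry noise, and the variance of that noise is a natural benchmark for the training error.

Andre-Sloan, Mukherjee and Colbrook (2025), abbreviated AMC below, showed that beating this benchmark for the HJB PDE requires a network whose size grows with the number of samples. Their proof has three main lemmas, one of which rests on six further estimates for derivatives of the network. This paper gives a self-contained proof that takes less than a page.

### 1.1 The Setup

Let $h_w$ be a network with weights $w\in\mathbb R^{d_N}$, and let $y_1,\dots,y_{N_s}$ be noisy labels observed at space-time points $\xi_1,\dots,\xi_{N_s}$. A supervised empirical PINN risk has the form
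$$
\hat R(h_w)=(\text{nonnegative PDE and initial condition terms})+\frac{\lambda_s}{N_s}\sum_{i=1}^{N_s}\big(h_w(\xi_i)-y_i\big)^2 .
$$
A network chosen before the data are seen has expected risk at least $\lambda_s\sigma^2$. The difficulty is that a trained network is chosen afterwards, from a continuum of candidates. Earlier proofs of size bounds first reduce this continuum to a finite set.

**Question:** *Can the size bound be read off directly from the space of weights, without discretising it or analysing the PDE?*

### 1.2 Informal Statement of the Main Result

Theorem 4.1 says the following.

*Suppose that, with constant probability, some network with weights of norm at most $W$ has empirical risk a suitable multiple of $\eta$ below $\lambda_s\sigma^2$. Then $d_N\ln(2W/\eta)\gtrsim N_s\eta^2$.*

The main theorem of AMC follows as Corollary 4.2. For $\lambda_s\ge1$ we obtain it for every $\eta\le W$. For $\lambda_s<1$ it holds only because "sufficiently small $\eta$" may depend on $N_s$. Section 5 shows that this dependence cannot be avoided, so in that regime Theorem 4.1 is the informative statement.

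**Method of Proof:** We define a positive random function $F$ of the weights by exponentiating the negative of the supervised loss. There are two observations.

- At each fixed weight vector, $F$ has expectation at most $1$.
- If some network fits below the noise, then $F$ is exponentially large in $N_s\eta^2$ on the whole ball of radius $\eta$ around its weights.

Integrating $F$ over the ball of radius $2W$ gives the theorem.

## 2 Related Works

Bubeck and Sellke (2021) proved their law of robustness by showing that a predictor which fits below the noise must correlate with it, and then bounding this correlation over a finite net of predictors. Mukherjee and Roy (2024) adapted that scheme to DeepONets, and AMC adapted it to PINNs. AMC discard the nonnegative physics terms only after moving to the net, so they must control how the HJB residual changes with the weights. We discard those terms at the start. We also clip the predictions to the range of the labels, as Bubeck and Sellke do.

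The shortest earlier argument we know for a bound of this kind is in More et al. (2026, Appendix F.4). For regression with labels in $[-1,1]$ and $N_s>8/\varepsilon$, they bound the probability of fitting $\varepsilon$ below the noise by
$$
\exp\Big(d_N\ln(1+2N_sWJ)-\tfrac{N_s}{8}\big(\varepsilon-\tfrac{8}{N_s}\big)^2\Big),
$$
where $W$ measures the parameter set and $J$ is the Lipschitz constant of the parametrisation. This is the classical covering argument applied to the loss itself. It is not stated for PINNs, but it adapts to them once the physics terms are dropped. The three routes compare as follows.

| Ingredient | AMC | Covering the loss | This paper |
|---|---|---|---|
| Perturbation of the PDE residual | yes | no | no |
| Reduction to correlation with the noise | yes | no | no |
| Construction and counting of a cover | yes | yes | no |
| Union bound | yes | yes | no |
| Hoeffding's inequality | four times | once | no |

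The covering argument needs the elementary facts in our Lemma 4.6, followed by the last three rows of the table. We replace those three rows by a one-line Taylor estimate and one exchange of integral and expectation. A cover is usually counted by comparing volumes of balls. Here that comparison proves the theorem directly.

The devices we use are known. Integrating an exponential moment against a fixed measure on the parameters is the basic step of PAC-Bayesian analysis, which goes back to Shawe-Taylor and Williamson (1997) and McAllester (1998). Alquier (2024) presents Catoni's form of this step in Section 2.1, and treats Lipschitz losses with a uniform prior on a ball in Example 4.7. We do not need the posterior distributions, relative entropy or variational formula of that theory. Bounding an average from below by the volume of a neighbourhood of the best point is how Blum and Kalai (1999) analyse universal portfolios. The Taylor estimate is the standard one for lower tails of nonnegative variables; see Maurer (2003). Our contribution is to reduce the PINN size bound to these steps. No result of these papers is assumed below.

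## 3 Mathematical Setup of the HJB PINN Loss

We work in the setting of AMC. On $\mathcal D=[-B,B]^n\times[0,T]$, the HJB problem with bounded initial condition $g$ is
$$
\partial_tu-\nabla^2u+\|\nabla u\|^2=0,\qquad u(x,0)=g(x).
$$
Put $V=\sqrt nB+T$, so that $\|\xi\|\le V$ for all $\xi=(x,t)\in\mathcal D$. Norms are Euclidean, and a matrix is normed as the vector of its entries.

**Definition 3.1 (Class of NNs).** Let $f:\mathbb R^k\to\mathbb R$ have a Lipschitz gradient and satisfy $|f|\le C_1$ and $\|\nabla f\|\le C_2$. Put $d_N=k(n+1)$. For any $w=(W_1,w_2)\in\mathbb R^{k\times(n+1)}\cong\mathbb R^{d_N}$, define
$$
h_w(\xi)=f(W_1x+w_2t)=f(w\xi).
$$
For a given $W>0$, the class of predictors is $\mathcal H=\{h_w:\|w\|\le W\}$.

**Definition 3.2 (Data and loss).** Take collocation points $\xi_{r1},\dots,\xi_{rN_r}\in\mathcal D$ and $x_{01},\dots,x_{0N_0}\in[-B,B]^n$. The supervision data are independent random pairs $(\xi_i,y_i)\in\mathcal D\times[-M,M]$ for $i=1,\dots,N_s$, where $M>0$. Their noise and its average variance are
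$$
z_i=y_i-\mathbb E[y_i\mid\xi_i],\qquad \sigma^2=\frac1{N_s}\sum_{i=1}^{N_s}\mathbb E[z_i^2].
$$
For $\lambda_0,\lambda_s>0$, the empirical risk is
$$
\begin{aligned}
\hat R(h_w)={}&\frac1{N_r}\sum_{i=1}^{N_r}\Big(\big(\partial_th_w-\nabla^2h_w+\|\nabla h_w\|^2\big)(\xi_{ri})\Big)^2\\
&+\frac{\lambda_0}{N_0}\sum_{j=1}^{N_0}\big(h_w(x_{0j},0)-g(x_{0j})\big)^2+\frac{\lambda_s}{N_s}\sum_{i=1}^{N_s}\big(h_w(\xi_i)-y_i\big)^2 .
\end{aligned}\tag{1}
$$

Independence is the sampling assumption that AMC use through Hoeffding's inequality. The pairs need not be identically distributed.

## 4 Main Results

**Theorem 4.1.** *In the setting of Section 3, let $a=\lambda_s\big(\tfrac13+4MC_2V\big)$, $0<\eta\le W$ and $\delta\in(0,1)$. Suppose that, with probability at least $1-\delta$, some $h_w\in\mathcal H$ satisfies*
$$
\hat R(h_w)\le\lambda_s\sigma^2-a\eta. \tag{2}
$$
*Then*
$$
d_N\ln\frac{4W^2}{\eta^2}\;\ge\;\frac{N_s\eta^2}{144M^4}-2\ln\frac1{1-\delta}. \tag{3}
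$$

**Corollary 4.2 (Theorem 4.1 of AMC).** *There are $a,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\delta\in(0,1)$. If, with probability at least $1-\delta$, some $h_w\in\mathcal H$ satisfies*
$$
\hat R(h_w)\le\sigma^2-a\eta, \tag{4}
$$
*then*
$$
d_N\Big(\ln d_N+\ln\frac{4W^2}{\eta^2}\Big)\;\ge\;\frac{N_s\eta^2}{144M^4}-2\ln\frac4{1-\delta}. \tag{5}
$$
*One can take $a$ as in Theorem 4.1, with $\eta_0=W$ if $\lambda_s\ge1$ and $\eta_0=\min\{W,12M^2/\sqrt{N_s}\}$ if $\lambda_s<1$.*

Both statements are proved in Section 4.1. The next two remarks describe variations of that proof and are not needed for it.

**Remark 4.3 (The size of $a$).** AMC state only that $a$ exists. For $\lambda_s\ge1$, their proof gives a value of at least $\lambda_s\big(\frac12+(M+C_1)C_2V\big)$. Our proof covers that value too. Since $|f|\le C_1$, the factor $4M$ in Lemma 4.6(b) can be replaced by $2(M+C_1)$. Use balls of radii $\eta/2$ and $W+\eta/2$ in place of $\eta$ and $2W$. With $a=\lambda_s\big(\frac13+(M+C_1)C_2V\big)$, this gives (3) with $(2W+\eta)^2$ in place of $4W^2$. As $d_N\ge2$, inequality (5) follows for $\eta\le W/2$.

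**Remark 4.4 (Other PDEs and networks).** The proof uses the PDE only through the nonnegativity of the first two terms of (1). It uses the network only through a Lipschitz constant $L$ for $w\mapsto h_w(\xi)$ on $\|w\|\le2W$, uniform in $\xi\in\mathcal D$. With $L$ in place of $C_2V$, Theorem 4.1 therefore holds for any PDE and any feedforward architecture with locally Lipschitz activations, bounded or not, with all layers trained. It also holds for vector labels with $\|y_i\|\le M$: read squares as squared norms, and clip by projecting onto the ball of radius $M$. AMC list these extensions as future work.

AMC also consider a noisy initial condition without interior supervision. Let $\hat R_u$ be (1) with the last term deleted and $g(x_{0j})$ replaced by $y_{0j}$. Here the pairs $(x_{0j},y_{0j})$ are independent and $|y_{0j}|\le G$. Let $\sigma_0^2$ be their average noise variance.

**Theorem 4.5.** *Theorem 4.1 and Corollary 4.2 hold with $(\hat R,N_s,M,\lambda_s,\sigma^2)$ replaced by $(\hat R_u,N_0,G,\lambda_0,\sigma_0^2)$.*

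Indeed, $\hat R_u$ is a nonnegative term plus a supervised loss at the points $(x_{0j},0)\in\mathcal D$, so the proof below applies word for word.

### 4.1 Proof of the Main Result

Let $\pi(u)$ be the point of $[-M,M]$ nearest to $u$. For $v\in\mathbb R^{d_N}$, define the clipped losses
$$
\ell_i(v)=\big(\pi(h_v(\xi_i))-y_i\big)^2,\qquad \ell(v)=\frac1{N_s}\sum_{i=1}^{N_s}\ell_i(v).
$$
We need three elementary properties of the squared loss, which are checked in Appendix A.

**Lemma 4.6.** *For all $v,w\in\mathbb R^{d_N}$:*

*(a) $\lambda_s\,\ell(w)\le\hat R(h_w)$, for every sample;*

*(b) $|\ell(v)-\ell(w)|\le4MC_2V\|v-w\|$, for every sample;*

*(c) $0\le\ell_i(v)\le4M^2$ and $\mathbb E[\ell_i(v)]\ge\mathbb E[z_i^2]$.*

**Proof of Theorem 4.1.** Put $\beta=\eta/(48M^4)$ and
$$
F(v)=\exp\Big(\beta N_s\big(\sigma^2-\tfrac\eta6-\ell(v)\big)\Big).
$$

Fix $v$. By (c), and because $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
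$$
\mathbb E\big[e^{-\beta\ell_i(v)}\big]\le1-\beta\,\mathbb E[z_i^2]+8\beta^2M^4=1-\beta\big(\mathbb E[z_i^2]-\tfrac\eta6\big)\le e^{-\beta(\mathbb E[z_i^2]-\eta/6)} .
$$
Multiplying over the independent samples gives $\mathbb E[F(v)]\le1$.

Now take a sample for which some $w$ with $\|w\|\le W$ satisfies (2). By (a) and (b), every $v$ with $\|v-w\|\le\eta$ has $\ell(v)\le\sigma^2-\eta/3$, and hence
$$
F(v)\ge e^{\beta N_s\eta/6}=e^{N_s\eta^2/(288M^4)}.
$$
All these $v$ satisfy $\|v\|\le2W$.

Scale Lebesgue measure on $\mathbb R^{d_N}$ so that a ball of radius $r$ has volume $r^{d_N}$. Samples of the kind just considered have probability at least $1-\delta$, and $F$ is positive, so
$$
(1-\delta)\,\eta^{d_N}\,e^{N_s\eta^2/(288M^4)}\;\le\;\mathbb E\int_{\|v\|\le2W}F(v)\,dv\;=\;\int_{\|v\|\le2W}\mathbb E[F(v)]\,dv\;\le\;(2W)^{d_N}.
$$
Taking logarithms and multiplying by $2$ gives (3). ∎

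**Proof of Corollary 4.2.** If $\lambda_s\ge1$, then (4) implies (2), and (3) implies (5). If $\lambda_s<1$ and $\eta\le\eta_0$, the left side of (5) is positive and the right side is at most $1-2\ln4<0$. ∎

## 5 An Example with a Small Supervision Weight

For $\lambda_s<1$, Corollary 4.2 places no constraint on $d_N$. The following example shows that this is a limitation of the statement, which no proof can remove.

**Proposition 5.1.** *Fix $0<\lambda_s<1$. There is an instance of the setting of Section 3 with the following property. For every $a>0$ and all sufficiently large $N_s$, at $\eta=24\sqrt{(\ln N_s)/N_s}$ and $\delta=\frac12$, some $h_w\in\mathcal H$ satisfies (4) with probability one, but (5) fails.*

**Proof.** Take $n=k=1$, $f=\tanh$, $g=0$ and $M=W=1$, so that $d_N=2$. Let the labels be independent uniform signs, independent of the locations. They are noisy observations of the solution $u=0$, with $\sigma^2=1$.

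The weights $w=0$ give $h_0=0$, so $\hat R(h_0)=\lambda_s$ for every sample. Thus (4) holds as soon as $a\eta\le1-\lambda_s$, which is true for large $N_s$. For $N_s>8$, the left side of (5) is $2\ln(8/\eta^2)\le2\ln N_s$, while the right side is $4\ln N_s-2\ln8>2\ln N_s$. ∎

So for $\lambda_s<1$, the constants $a$ and $\eta_0$ cannot both be independent of $N_s$. For fixed $a$, our $\eta_0$ is the largest possible up to a factor of order $\sqrt{\ln N_s}$. In this regime, the argument of AMC invokes their Lemma 4.6 with a negative deviation level $S$, to which Hoeffding's inequality does not apply. Theorem 4.1 gives the bound that is uniform in $N_s$ for every $\lambda_s>0$.

## 6 Conclusion

The size bound for PINNs with noisy labels is a comparison of two volumes. A network that fits below the noise is surrounded by a ball of such networks, and independence leaves room for that ball only when the weight space has high dimension. This argument recovers the theorem of AMC, removes its $\ln d_N$ term, and shows how the threshold depends on $\lambda_s$.

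The proof also shows that the bound draws no information from the differential equation. A natural next question is whether a small PDE residual can be used to force a larger network than the supervised loss alone requires.

## Appendix A. Proof of the Intermediate Lemma

**Proof of Lemma 4.6.** Write $p=\pi(h_v(\xi_i))$ and $q=\pi(h_w(\xi_i))$. The numbers $p,q,y_i$ lie in $[-M,M]$, and $\pi$ is $1$-Lipschitz with $\pi(y_i)=y_i$.

(a) We have $|q-y_i|\le|h_w(\xi_i)-y_i|$, and the first two terms of (1) are nonnegative.

(b) Since $\|\nabla f\|\le C_2$ and $\|\xi_i\|\le V$,
$$
|\ell_i(v)-\ell_i(w)|=|p+q-2y_i|\,|p-q|\le4M\,|f(v\xi_i)-f(w\xi_i)|\le4MC_2V\|v-w\|.
$$
Now average over $i$.

(c) The range follows from $|p-y_i|\le2M$. For fixed $v$, the quantity $p$ is a function of $\xi_i$, and $\mathbb E[z_i\mid\xi_i]=0$. Hence
$$
\mathbb E[\ell_i(v)]=\mathbb E\big[(p-\mathbb E[y_i\mid\xi_i])^2\big]+\mathbb E[z_i^2]\ge\mathbb E[z_i^2].\qquad∎
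$$
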